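# On the Range of Sensitivity of Value Functions of Multistage Programs with Complementarity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how far a change of data propagates in a multistage mathematical program with complementarity constraints (MPCC). We consider problems with $m$ complementary pairs per stage, weak coupling, and small independent uniform noise on the linear costs. On any one branch, the gradient of the optimal value function at a stage is essentially determined by the data within $O(\log m)$ stages. We prove that for the MPCC the worst case range lies between $e^{c\sqrt m}$ and $e^{Cm}$ for large $m$. A lower bound exponential in a small power of $m$ holds even for quadratic objectives with Hessian arbitrarily close to the identity. Thus the combinatorial structure in second order directional derivatives of MPCC value functions can act over superpolynomial distances, even for randomly perturbed directions.

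## 1 Introduction

This paper concerns the global solutions and the optimal value $\mathbb V(p)$ of the following parametric mathematical program with complementarity constraints (MPCC):

$$
\begin{array}{ll}
\underset{z}{\text{Minimize}} & f(z,p)=\displaystyle\sum_{t=1}^T\Big(\tfrac12|z_t|^2-p_t^\top z_t+\varphi_t(z_{t-1},z_t)\Big)\\[2mm]
\text{subject to} & u_t\ge0,\quad v_t\ge0,\quad u_t^\top v_t=0,\qquad t=1,\dots,T,
\end{array}\qquad (P(p))
$$

where $z_t=(u_t,v_t)\in\mathbb R^m\times\mathbb R^m$, $z_0=0$, and the smooth coupling terms $\varphi_t$ have small derivatives. Choosing which member of each pair must vanish gives a *branch*, which is a strongly convex nonlinear program (NLP). The linear independence constraint qualification (MPCC-LICQ) and the strong second order sufficient condition (MPCC-SSOSC) hold at every solution.

Under these conditions, Hu and Ralph [7] showed that first order sensitivity of $\mathbb V$ has the same form as in NLP, whereas the second order directional derivative is a minimum over branches. Their Example 13, taken from Scheel and Scholtes [13], is essentially $(P(p))$ with one pair and no coupling. When the $\varphi_t$ are quadratic forms, $\mathbb V$ is positively homogeneous of degree two, so that

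$$\mathbb V''(0;d,w)=\mathbb V(d) \tag{1}$$

in the notation of [7]. Solving $(P(d))$ then amounts to evaluating the combinatorial formula of [7, Theorem 15].

In multistage NLP, linear independence and second order conditions also make sensitivity *local*: the effect of a change of data decays exponentially with distance [10, 14]. This property underlies rolling horizon and decomposition methods. An MPCC can lose it through a tie between branches, but such ties look accidental, and one expects noise in the data to remove them.

The heuristic of Imry and Ma [8] makes this expectation quantitative. Switching between two competing trajectories costs $O(m)$. Over $N$ stages, noise of size $\sigma$ separates their costs by at least about $\sigma\sqrt N$. This suggests that nothing is remembered for more than about $m^2/\sigma^2$ stages.

Our main result is that no polynomial bound holds. Fix any small coupling strength and a sufficiently small noise level $\sigma>0$, both independent of $m$.

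- In Section 3 we construct quadratic problems with about $2^{m^a}$ stages, where $a>0$ is a small absolute constant. With probability tending to one, rearranging the noise of the last stage changes the optimal branch at every stage.
- In Section 4 we obtain the same conclusion with about $2^{c\sqrt m}$ stages for nonquadratic objectives.
- In Section 5 we show that, for every weakly coupled problem, influence is negligible beyond $e^{Cm/\sigma}$ stages, up to logarithmic factors in accuracy and confidence.

The heuristic fails because the competitors are not fixed trajectories. Each is the best member of a large family, and we design the families so that optimization within them absorbs the noise at every time scale. The examples have stage-dependent data.

Na and Anitescu [10] and Shin, Anitescu and Zavala [14] treat regular local solutions of NLPs. For global solutions of random discrete problems, Gamarnik, Goldberg and Weber [6] prove correlation decay when, for example, the noise dominates the interactions. Iturriaga, Khanin and Zhang [9] prove exponential loss of memory for randomly kicked variational problems on a torus. Fattahi and Gómez [5] obtain polynomial-size, probabilistically exact formulations for banded quadratic programs with indicator variables. Our question is how the length of memory grows with the size of a stage. The rigorous form of the Imry–Ma argument, due to Aizenman and Wehr [1], concerns spatial averages and does not bound this length.

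The constructions borrow several ideas. Alternating sums and maxima occur in directed polymers on hierarchical lattices [4], and exponential weights with nested rates occur in Ruelle's cascades [12]. We also use universal hashing [3] and Rosenberg's quadratic penalty for a logical gate [11].

## 2 The range of sensitivity

We write $|\cdot|$ for the Euclidean norm and $|\cdot|_\infty$ for the maximum norm. Fix $\varepsilon\in(0,1/8]$ and $\sigma\in(0,1]$.

**Weak Coupling Assumption.** Each $\varphi_t$ is smooth and, for all $y\in\mathbb R^{4m}$,

$$\|\nabla^2\varphi_t(y)\|\le\varepsilon,\qquad |\nabla\varphi_t(y)|_\infty\le\varepsilon(1+|y|_\infty).$$

The eigenvalues of $\nabla^2_{zz}f$ then lie in $[1-2\varepsilon,1+2\varepsilon]$, so solutions exist. By a solution we always mean a global one. At a solution, the derivative of $f$ in each positive coordinate vanishes. Considering the largest coordinate shows that

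$$|z|_\infty\le7\quad\text{whenever }|p|_\infty\le3. \tag{2}$$

The parameter will be $p=\bar p+\omega$, where $|\bar p|_\infty\le2$ and the coordinates of $\omega$ are independent and uniform on $[-\sigma,\sigma]$. We write $\omega_t=(\omega_t^+,\omega_t^-)$ for the parts multiplying $u_t$ and $v_t$.

The function $\mathbb V$ is finite and concave, and $-z$ is a supergradient for each solution $z$. Hence the solution is almost surely unique, and

$$\nabla_{p_t}\mathbb V(p)=-z_t,$$

in agreement with [7, Theorem 10]. Statements about $z_t$ are therefore also statements about the shadow prices of stage $t$.

**Definition 1** *The range of sensitivity $N(m)$ is the least $N$ with the following property. For every $T$, every problem satisfying the Weak Coupling Assumption, every $\bar p$ as above and every stage $t$, with probability at least $1/2$ we have*

$$|z_t'-z_t|\le1$$

*for all solutions $z'$ of all problems $(P(p'))$ such that $|p'|_\infty\le3$ and $p'_s=p_s$ for $|s-t|\le N$. We write $N_Q(m)$ for the same quantity when the $\varphi_t$ are restricted to quadratic forms.*

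**Remark 2** Replace the feasible set by one branch, or by the NLP relaxation $z\ge0$. Then $z_t$ is the projection of $p_t-\nabla_{z_t}(\varphi_t+\varphi_{t+1})$ onto a fixed convex set. Thus $\delta_t=|z_t-z'_t|$ satisfies

$$\delta_t\le|p_t-p_t'|+\varepsilon(\delta_{t-1}+2\delta_t+\delta_{t+1}).$$

If the data agree within distance $N$ of $t$, iteration gives $\delta_t\le2(4\varepsilon)^{N+1}\max_s|p_s-p'_s|$. The range of sensitivity of these NLPs is therefore $O(\log m)$, with or without noise.

We need two more conventions. Two feasible points are *opposed* in a pair if one has $u\ge1/2$ and the other has $v\ge1/2$ in that pair. The parameter $p^*$ is obtained from $p$ by interchanging $\omega_T^+$ and $\omega_T^-$. It has the same distribution as $p$ and differs from it only in the last stage, by at most $2\sigma$ in each coordinate.

## 3 Long range sensitivity for quadratic objectives

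**Theorem 3** *Let $0<\sigma\le\varepsilon/80$. For all large $m$ there are a nominal parameter $\bar p$ and a problem with*

$$T=2^{\lfloor m^{1/430}\rfloor}+1$$

*stages, whose couplings are quadratic forms satisfying the Weak Coupling Assumption, with the following property. With probability tending to one as $m\to\infty$, the solutions of $(P(p))$ and $(P(p^*))$ are opposed in at least $m^{1/4}$ pairs of every stage.*

We have not tried to optimize the exponent. The core of the proof is a way of carrying one bit through $2^K$ stages so that bounded noise at every stage favors neither value of the bit by more than $O(K)$.

Let $K$ be large and put

$$b=40K^2,\qquad n_k=1+(K-k)b,\qquad \beta_k=2-k/K\qquad(0\le k\le K).$$

A *block* of level $k$ is a dyadic subinterval of $\{1,\dots,2^K\}$ of length $2^k$. Its *labels* are the elements of $\mathbb F_2^{n_k}$. The whole interval, denoted $B_*$, has two labels.

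A block $B$ of level $k\ge1$ has a left half $B'$ and a right half $B''$. Its *key* consists of a vector $\rho_B\in\mathbb F_2^{n_{k-1}}$ and an affine map

$$(h_B,g_B):\mathbb F_2^{n_{k-1}}\to\mathbb F_2^{n_k}\times\mathbb F_2^{2b}.$$

All these objects are chosen uniformly and independently. The values of the affine map at distinct points are then uniform and pairwise independent. Define the *bonus*

$$c_B(a)=\beta_k^{-1}\cdot\big(\text{number of leading zeros of }g_B(a)\big).$$

Stage $t$ holds a word $w_t\in\mathbb F_2^{n_0}$. For $t\in B$, define an affine map $\lambda_{B,t}$ from words to labels of $B$. It is the identity at level zero, and otherwise

$$
\lambda_{B,t}(w)=\begin{cases}h_B(\lambda_{B',t}(w)),&t\in B',\\ h_B(\lambda_{B'',t}(w)+\rho_B),&t\in B''.\end{cases}
$$

If $t$ is the last stage of $B'$, the *check* of $B$ is the equation

$$\lambda_{B'',t+1}(w_{t+1})=\lambda_{B',t}(w_t)+\rho_B. \tag{3}$$

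There is exactly one check between any two consecutive stages.

A sequence of words on $B$ is *legal* if it passes the checks of all blocks contained in $B$. By induction, $\lambda_{B,t}(w_t)$ is then independent of $t\in B$, and we call it the label of the sequence. A legal sequence on $B$ with label $\alpha$ consists of legal sequences on $B'$ and $B''$ with labels $a$ and $a+\rho_B$, where $h_B(a)=\alpha$. Legal sequences on $B_*$ with different labels differ at every stage.

**Proposition 4** *For each block $B$ and each choice of keys, let $F_B$ be a real function on the legal sequences on $B$. Suppose that $F_B$ depends only on the keys of blocks contained in $B$, that $|F_B|\le1$ at level zero, and that at higher levels*

$$|F_B(w)-F_{B'}(w)-F_{B''}(w)-c_B(a)|\le1, \tag{4}$$

*where $a$ is the label of $w$ on $B'$. Let $X_B(\alpha)$ be the maximum of $F_B$ over legal sequences with label $\alpha$, with $\max\emptyset=-\infty$.*

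*If $K$ is large, then with probability at least $1-2^{-K}$ there are numbers $\mu_B$ such that, for every block $B$ of every level $k$,*

1) *$\mu_B\ge\mu_{B'}+\mu_{B''}$ if $k\ge1$;*

2) *$X_B(\alpha)\ge\mu_B$ for at least three quarters of the labels $\alpha$; and*

3) *$\operatorname{avg}_\alpha2^{\beta_k(X_B(\alpha)-\mu_B)}\le2^{7K}$.*

**Proof** At level zero take $\mu_B=-1$. Now let $B$ have level $k\ge1$. Condition on the keys inside its halves, and suppose that both halves satisfy 2) and 3). Put $\beta=\beta_k$ and

$$Y(a)=X_{B'}(a)+X_{B''}(a+\rho_B)-\mu_{B'}-\mu_{B''}.$$

First we draw $\rho_B$. Whatever its value, $Y\ge0$ on at least half of the labels. The expectation of $\operatorname{avg}_a2^{\beta_{k-1}Y(a)}$ is at most $2^{14K}$. Except with probability $2^{-3K}$, this average is therefore at most $2^{17K}$. Fix such a $\rho_B$ and let

$$Z=\operatorname{avg}_a2^{\beta Y(a)},\qquad\text{so that}\qquad\tfrac12\le Z\le2^{18K}.$$

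Since $\beta_{k-1}-\beta=1/K$, the labels with $Y>18K^2$ contribute at most $2^{-K}$ to $Z$. Those with $Y<-3$ contribute at most $1/8$. Hence the set

$$S=\{a:-3\le Y(a)\le18K^2\}$$

contributes at least $Z/2$.

Define $x$ and $\mu_B$ by

$$2^{-\beta x}Z=2^{3K-b},\qquad\mu_B=\mu_{B'}+\mu_{B''}+x-1.$$

Then $b-3K-1\le\beta x\le b+15K$. In particular $x\ge18K^2$, which gives 1). Also $0\le\beta(x-Y(a))\le2b$ for $a\in S$.

Second, we draw $(h_B,g_B)$. For $a\in S$,

$$\mathbb P\big(Y(a)+c_B(a)\ge x\big)\ge\tfrac12\,2^{-\beta(x-Y(a))}.$$

For a fixed $\alpha$, count the $a\in S$ with $h_B(a)=\alpha$ and $Y(a)+c_B(a)\ge x$. This count is a sum of pairwise independent indicators. Its mean is at least $2^b2^{-\beta x}Z/4=2^{3K}/4$, so by Chebyshev's inequality it vanishes with probability at most $4\cdot2^{-3K}$. If it does not vanish, (4) gives $X_B(\alpha)\ge\mu_B$. By Markov's inequality, 2) fails with probability at most $16\cdot2^{-3K}$.

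Third, using (4) and bounding a maximum by a sum,

$$\operatorname{avg}_\alpha2^{\beta(X_B(\alpha)-\mu_B)}\le2^b\operatorname{avg}_a2^{\beta(Y(a)+c_B(a)-x+2)}.$$

Since $\mathbb E\,2^{\beta c_B(a)}=b+1$, the right side has expectation at most $16(b+1)2^{3K}\le2^{4K}$. So 3) fails with probability at most $2^{-3K}$.

Finally, there are fewer than $2^K$ induction steps, and each fails with probability at most $18\cdot2^{-3K}$. ■

The errors in (4) may add up to order $2^K$. The proposition says that almost all of this sum goes into $\mu_{B_*}$, which is common to the two labels.

**Proof of Theorem 3** Put

$$K=\lfloor m^{1/430}\rfloor,\quad n=n_0,\quad\Gamma=6nK,\quad A=K^{11},\quad\kappa=A^{-3},\quad R=A^{13},\quad\gamma=\varepsilon/4.$$

For large $m$ we have $m^{1/4}\le R\le m^{1/3}$ and $AR\le m$.

*Step 1: quadratic polynomials for the checks.* Let $B$ have level $k\ge1$, and let $t$ be the last stage of $B'$. A circuit with $O(n^2)$ NAND gates and inputs $w_t,w_{t+1}$ can test (3). It can also compute, for $1\le j\le2b$, the bit $y_j$ which indicates that the first $j$ bits of $g_B(\lambda_{B',t}(w_t))$ vanish. We choose this circuit as a function of the keys of blocks contained in $B$.

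Give each gate a binary variable. If a gate has inputs $a_1,a_2$ and output $1-y$, then

$$a_1a_2-2(a_1+a_2)y+3y$$

is a nonnegative integer which vanishes exactly when the gate is correct. Let $\Pi_B$ be the sum of these penalties plus one minus the output of the test. Put

$$U_B=\beta_k^{-1}\sum_jy_j-\Gamma\,\Pi_B.$$

We say that the check is *violated* if $\Pi_B\ne0$, and then $U_B\le2b-\Gamma$. Otherwise (3) holds, the gate variables are determined by the words, and $U_B$ equals the bonus.

Stage $T$ holds a single *control bit*. One further circuit checks that it equals $\lambda_{B_*,T-1}(w_{T-1})$. Its polynomial $U_{\rm end}$ is $-\Gamma$ times its penalty.

Write all these polynomials in multilinear form in variables $s_i\in\{\pm1\}$, which we call signs, and let $U$ be their sum. Each polynomial has degree at most two. The sum of the absolute values of its coefficients is $O(\Gamma n^2)$, hence at most $A$. Assign the gate variables of the check between $t$ and $t+1$ to stage $t$. Each stage then has at most $A$ signs, and each sign occurs in at most two of the polynomials.

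*Step 2: the MPCC.* In each stage $t<T$, reserve $A$ disjoint groups of $R$ pairs in fixed positions. Use the first $n$ groups for the word, and as many others as needed for the gates. The control bit uses a single group consisting of all $m$ pairs of stage $T$. Unused pairs are left uncoupled and can be ignored.

For the group $G_i$ representing $s_i$, put $M_i=|G_i|^{-1}\sum_{j\in G_i}(u_j-v_j)$. The objective is

$$\sum_i\Big[\sum_{j\in G_i}\Big(\frac{u_j^2+v_j^2}2-(1-\gamma+\omega_j^+)u_j-(1-\gamma+\omega_j^-)v_j\Big)-\frac\gamma2|G_i|M_i^2\Big]-\kappa R\,U(M). \tag{5}$$

Drop its constant term and collect its nonrandom linear terms in $\bar p$. Then $|\bar p|_\infty\le2$, and (5) has the form $(P(p))$ with quadratic forms $\varphi_t$. The absolute row sums of $\nabla^2\varphi_t$ are at most $2\gamma+2\kappa A\le\varepsilon$. So the Weak Coupling Assumption holds.

We claim that at a solution, all pairs of a group lie on the same branch. Fix all other groups at their solution values. Up to a constant, the last term of (5) is $-|G_i|\eta M_i$, where $|\eta|\le14\kappa A\le\gamma/20$ by (2).

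Replace the concave term $-\gamma|G_i|M_i^2/2$ by its tangent at the solution. The solution also minimizes this separable majorant. If $\gamma M_i+\eta>\sigma$, every pair therefore has $u_j>0$. If $\gamma M_i+\eta<-\sigma$, every pair has $v_j>0$.

In the remaining case $|M_i|\le1/10$, because $\sigma\le\gamma/20$. The cost per pair is then at least

$$-\tfrac12(1-\gamma)^2-\sigma-\gamma/100.$$

The choice $u_j=1-\gamma$, $v_j=0$ has cost per pair at most

$$-\tfrac12(1-\gamma)^2+\sigma-\tfrac\gamma2(1-\gamma)^2+\gamma/20,$$

which is smaller. This proves the claim. It therefore suffices to compare the branches given by sign vectors $s$.

*Step 3: branch values.* Let $\bar\omega_i^\pm$ and $\tau_i^\pm$ be the empirical mean and variance of $\omega_j^\pm$ over $G_i$. Since $R\kappa^4=A$, Hoeffding's inequality shows that, with probability tending to one,

$$|\bar\omega_i^\pm|\le\kappa^2,\qquad|\tau_i^\pm-\sigma^2/3|\le\kappa^2 \tag{6}$$

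for all reserved groups and for the control group. This event does not depend on the keys. Fix a noise vector satisfying it.

On the branch $s$, let $x_i$ be the mean of the free coordinates in $G_i$, so that $M_i=s_ix_i$. Ignore their nonnegativity for the moment. For given $x_i$, their optimal values are $x_i+\omega_j^{s_i}-\bar\omega_i^{s_i}$. After division by $-\kappa R$ and removal of a constant, the problem becomes that of maximizing

$$\sum_i\psi_i(s_i,x_i)+U\big((s_ix_i)_i\big), \tag{7}$$

where

$$\psi_i(s_i,x_i)=-\frac{|G_i|}{\kappa R}\Big[\frac{1-\gamma}2(x_i-1)^2-\bar\omega_i^{s_i}x_i-\frac12\Big(\tau_i^{s_i}-\frac{\sigma^2}3\Big)\Big].$$

Function (7) is strictly concave in $x$, and its stationarity equations give

$$(1-\gamma)|x_i-1|\le\kappa^2+2\kappa A\max(1,|x|_\infty).$$

Thus $|x-\mathbf 1|_\infty=O(\kappa A)$ at the maximizer. All free coordinates exceed $1/2$, which justifies ignoring nonnegativity.

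The same estimate holds if any of the check polynomials are omitted. On the set where $|x-\mathbf 1|_\infty=O(\kappa A)$, each polynomial differs from its value at $s$ by $O(\kappa A^2)=O(1/A)$. Adding one polynomial therefore changes the maximum by its value at $s$, up to $O(1/A)$. Moreover, $|\max_{x_i}\psi_i|\le3\kappa$ for every group other than the control group.

For a block $B$, retain in (7) only the words of $B$, together with the gates and polynomials of blocks contained in $B$. Let $F_B(s)$ be the resulting maximum over $x$. The preceding estimates give $|F_B|\le1$ at level zero and

$$|F_B(s)-F_{B'}(s)-F_{B''}(s)-U_B(s)|\le1 \tag{8}$$

for all $s$. Likewise, the maximum of the whole of (7) is within $1$ of

$$F_{B_*}(s)+U_{\rm end}(s)+\Psi(s_c), \tag{9}$$

where $s_c$ is the control sign and $\Psi(s_c)=\max_x\psi_c(s_c,x)$.

*Step 4: no check is violated.* Restrict $F_B$ to sign vectors that violate no check in $B$. These correspond to the legal sequences on $B$, and the hypotheses of Proposition 4 hold. Assume its conclusion. By 3), such a vector has

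$$F_B\le\mu_B+7K+n\le\mu_B+2n.$$

Since $B_*$ has only two labels, 2) and 3) also give

$$\mu_{B_*}\le X_{B_*}(\alpha)\le\mu_{B_*}+7K+1\qquad(\alpha=0,1). \tag{10}$$

Suppose that $s$ violates $j\ge1$ checks, possibly including the last one. At most $Kj$ blocks contain a violated check. Expand each of them by (8), starting from $B_*$. This leaves a partition into at most $Kj+1$ blocks without violations. By 1), the sum of their numbers $\mu_B$ is at most $\mu_{B_*}$. Hence

$$F_{B_*}(s)+U_{\rm end}(s)\le\mu_{B_*}+2n(Kj+1)+(2b+1)Kj-\Gamma j\le\mu_{B_*}-3.$$

By (9) and (10), some vector with the same control sign and no violation is better. Thus every solution represents a legal sequence whose label is its control bit.

*Step 5: the last stage decides.* By (9) and (10), if

$$|\Psi(+)-\Psi(-)|>7K+3, \tag{11}$$

then the optimal control sign is the one with the larger value of $\Psi$. Direct calculation gives

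$$\kappa R\big(\Psi(+)-\Psi(-)\big)=\sum_{j\in G_c}\Big(\omega_j^++\tfrac12(\omega_j^+)^2-\omega_j^--\tfrac12(\omega_j^-)^2\Big)+O\big(m(\bar\omega_c^+)^2+m(\bar\omega_c^-)^2\big).$$

The remainder is bounded in probability. The sum divided by $\sqrt m$ has a nondegenerate normal limit. Since $(7K+3)\kappa R\le m^{1/3}$, inequality (11) holds with probability tending to one.

Passing from $p$ to $p^*$ preserves (6) and every $F_B$, and interchanges $\Psi(+)$ and $\Psi(-)$. The two solutions therefore have different labels. Their words differ at every stage, so they are opposed in at least $R$ pairs of every stage.

Finally, this conclusion has probability tending to one when both the keys and the noise are random. By Fubini's theorem, the keys can be fixed so that it has probability tending to one over the noise alone. ■

**Remark 5** Since $p$ and $p^*$ have the same distribution, Theorem 3 limits every method that uses only nearby data. Consider any estimate of $z_1$, or of $\nabla_{p_1}\mathbb V(p)$, based on the couplings, on $\bar p$ and on $p_1,\dots,p_{T-1}$. It is the same for $p$ and $p^*$, so its error is at least $m^{1/8}/3$ with probability at least $1/2-o(1)$. Computing power does not help. By (1), the same dependence on the last stage applies to the minimizing branch in the second order directional derivative.

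## 4 A larger exponent for nonquadratic objectives

General smooth couplings can store arbitrary tables. This removes the circuits and allows full independence in place of hashing.

**Theorem 6** *For each $\varepsilon\in(0,1/8]$ there are $c,\sigma_0>0$ such that the following holds for each fixed $\sigma\in(0,\sigma_0]$. For all large $m$ there is a problem satisfying the Weak Coupling Assumption, with $\bar p=\mathbf 1$ and*

$$T=2^{\lfloor c\sqrt m\rfloor}+1,$$

*for which, with probability tending to one, the solutions of $(P(p))$ and $(P(p^*))$ are opposed in at least $m/4$ pairs of every stage.*

**Proof** We choose $\gamma$ small in terms of $\varepsilon$, then $c$ small in terms of $\gamma$, and then $\sigma_0\le c/5$ small in terms of both. Put $K=\lfloor c\sqrt m\rfloor$, and keep the blocks and the rates $\beta_k$ of Section 3.

*Step 1: a random table.* Let $I_0=\lceil e^{4K^2}\rceil$, and let $I_k=\lceil e^{26K}\rceil$ for $1\le k\le K$. A *state* at a stage $t<T$ is a tuple

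$$(\alpha,i_K,\dots,i_0),\qquad\alpha\in\{\pm1\},\quad1\le i_k\le I_k.$$

There are at most $e^{31K^2}$ states. A transition is legal if it preserves $\alpha$, and preserves $i_k$ whenever both stages lie in one block of level $k$. Stage $T$ has two states $\alpha=\pm1$, and the last transition is legal if it preserves $\alpha$.

At each stage $t<T$, give every state an independent uniform word $s\in\{\pm1\}^m$. At stage $T$ use the words $\alpha\mathbf 1$. For each block of level $k$ and each $(\alpha,i_K,\dots,i_k)$, draw an independent exponential bonus of rate $\beta_k$. It is paid at the first stage of the block if the state there extends this tuple.

By Hoeffding's inequality, exponential moments and a union bound, the following hold with probability tending to one when $c$ is small:

(a) the words of distinct states at a stage differ in at least $m/4$ positions;

(b) the total bonus at any stage and state is at most $120K^2$.

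*Step 2: the MPCC.* Assume (a) and (b). For a word $s$, let $e^s\in\mathbb R^{2m}$ have $j$th pair $(1,0)$ if $s_j=1$ and $(0,1)$ otherwise. Put $r_s(y)=|y-e^s|^2/m$. At each stage the balls $r_s\le1/10$ are disjoint.

Fix smooth functions $\chi$ and $\zeta$ that vanish on $[1/10,\infty)$, with $\chi$ nondecreasing, $0\le\zeta\le1$, and

$$\chi(r)=\tfrac12\big(r-\tfrac1{15}\big),\quad\zeta(r)=1\qquad\text{for }r\le\tfrac1{20}.$$

With $\Gamma=250K^2$, define

$$\varphi_t=\sum_s\Big(\gamma m\,\chi(r_s(z_t))-\operatorname{bonus}_t(s)\,\zeta(r_s(z_t))\Big)+\Gamma\sum_{(s',s)\text{ illegal}}\zeta(r_{s'}(z_{t-1}))\,\zeta(r_s(z_t)).$$

At any point, at most one term of each sum is nonzero. Differentiation gives the two bounds of the Weak Coupling Assumption with constant $O(\gamma+c^2)\le\varepsilon$.

At a solution, each $z_t$ lies in one of the balls $r_s\le1/20$. Otherwise, moving $z_t$ to a center would reduce the objective by at least $\gamma m/40-3\sigma m-620K^2>0$.

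Inside such a ball, the part of the objective that varies with $z_t$ is

$$\tfrac12|z_t|^2-p_t^\top z_t+\tfrac\gamma2|z_t-e^s|^2.$$

Since $\gamma>2\sigma$, its minimizer under the complementarity constraints lies on the branch $s$. The free coordinates are $1+\omega_{tj}^{s_j}/(1+\gamma)$, so the minimizer lies in the ball. The minimum equals $-d_t^\top s$ plus a term independent of $s$, where

$$d_{tj}=\frac{(1+\gamma+\omega_{tj}^+)^2-(1+\gamma+\omega_{tj}^-)^2}{4(1+\gamma)},\qquad|d_{tj}|\le2\sigma.$$

Solutions of the MPCC therefore correspond to state sequences that maximize

$$\sum_t\big(d_t^\top s_t+\operatorname{bonus}_t(s_t)\big)-\Gamma\cdot(\text{number of illegal transitions}). \tag{12}$$

*Step 3: fluctuations.* Fix the noise and let the table be random, without conditioning on (a) and (b). For a block $B$ of level $k$, fix $(\alpha,i_K,\dots,i_{k+1})$. Let $X_B$ be the largest reward of a legal sequence on $B$ with these entries, counting only the bonuses of blocks contained in $B$. Its distribution does not depend on the fixed entries.

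The variable $X_B$ is the maximum of $I_k$ independent copies of $Y+E$, where $E$ is exponential of rate $\beta=\beta_k$ and independent of $Y$. At level zero $Y=d_t^\top s$. At higher levels $Y=X_{B'}+X_{B''}$, with independent summands. Put

$$\mu_B=\beta^{-1}\log\big(I_k\,\mathbb Ee^{\beta Y}\big).$$

We claim that for $x\ge-K$,

$$\mathbb P(X_B>\mu_B+x)\le e^{-\beta x},\qquad\mathbb P(X_B\le\mu_B+x)\le\exp\big(-\tfrac12e^{-\beta x}\big). \tag{13}$$

Because $\mathbb P(Y+E>y)=\mathbb E\min(1,e^{\beta(Y-y)})$, it suffices to prove

$$\mathbb E\big[e^{\beta Y};\,Y>\mu_B-K\big]\le\tfrac12\mathbb Ee^{\beta Y}<\infty. \tag{14}$$

At level zero, $\mathbb Ee^{2Y}\ge1$, $\mu_B\ge2K^2$ and $\mathbb Ee^{3Y}\le e^{18\sigma^2m}\le e^{K^2}$. These bounds give (14).

At a higher level, apply (13) to the halves. For $x\ge0$, each centered summand exceeds $x$ with probability between $\frac13e^{-\beta_{k-1}x}$ and $e^{-\beta_{k-1}x}$. Hence $Y_0=Y-\mu_{B'}-\mu_{B''}$ satisfies

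$$\mathbb Ee^{\beta Y_0}\ge(K/3)^2,\qquad\mathbb Ee^{(\beta+1/(2K))Y_0}\le(4K)^2.$$

The first inequality gives

$$\mu_B\ge\mu_{B'}+\mu_{B''}+13K. \tag{15}$$

The second gives $\mathbb E[e^{\beta Y_0};Y_0>12K]\le16e^{-6}K^2\le K^2/18$. This proves (14), and so (13).

*Step 4: conclusion.* An interval $J\subset\{1,\dots,2^K\}$ is the union of at most $2K$ maximal blocks. Their proper ancestors contain an endpoint of $J$, so there are at most $2K$ of them. A legal sequence on $J$ has at most $e^{53K^2}$ choices for $\alpha$ and the indices of these ancestors.

Fix such a choice. The reward on $J$ is at most the sum of the variables $X_B$ of the maximal blocks, plus at most $K$ bonuses of ancestors that begin in $J$. After subtracting $\sum\mu_B$, this is a sum of at most $3K$ independent variables, each stochastically dominated by an exponential of rate one. It exceeds $120K^2$ with probability at most $2^{3K}e^{-60K^2}$. With probability tending to one, this happens for no interval and no choice.

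Now take a sequence with $j\ge1$ illegal transitions, and cut it at those transitions. By (15), its value in (12), apart from the reward of stage $T$, is at most

$$\mu_{B_*}+120K^2(j+1)-\Gamma j\le\mu_{B_*}-10K^2.$$

By (13), with probability tending to one, the best legal reward on $B_*$ is within $\log m$ of $\mu_{B_*}$ for both values of $\alpha$. Solutions are then legal.

The reward of stage $T$ is $\alpha\sum_jd_{Tj}$. By the central limit theorem, $|\sum_jd_{Tj}|>\log m$ with probability tending to one, and then the sign of this sum determines $\alpha$. Passing to $p^*$ reverses the sign. By (a), the two solutions are opposed in at least $m/4$ pairs of each stage. Fubini's theorem again allows the table to be fixed. ■

## 5 An upper bound and some concluding observations

We now show that the range of sensitivity is at most exponential in $m$.

Call a set $W$ of stages *$\nu$-stiff* if some solution $z$ satisfies

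$$f(y,p)-f(z,p)\ge\frac\nu2\sum_{t\in W}|y_t-z_t|^2\quad\text{for all feasible }y.$$

The next result uses the contact set argument behind the Alexandrov–Bakelman–Pucci estimate [2]. Its proof is in the Appendix. Quadratic growth after a random perturbation also plays a central role in [9].

**Proposition 7** *Under the Weak Coupling Assumption, if $0<\nu\le\sigma/7$, then $W$ is $\nu$-stiff with probability at least $(1-7\nu/(2\sigma))^{2m|W|}$.*

**Theorem 8** *There is an absolute constant $C$ with the following property. Let the Weak Coupling Assumption hold, let $\delta,\eta\in(0,1/2]$, and let*

$$N\ge e^{Cm/\sigma}\log\frac1{\delta\eta}\,\log\frac1\eta.$$

*For each stage $t$, with probability at least $1-\eta$, we have $|z_t'-z_t|\le\delta$ for all solutions $z'$ of all problems $(P(p'))$ with $|p'|_\infty\le3$ and $p_s'=p_s$ for $|s-t|\le N$.*

**Proof** Put $L=\lceil7/\sigma\rceil$, $\nu=1/L$ and $\theta=e^{-28m/\sigma}$. Let $k\ge1$ be an integer, to be chosen below.

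First, consider an interval $J$ made of $\lceil(4k+2)/\theta\rceil$ consecutive windows of $L+1$ stages each. Let $f_J$ retain only those terms of $f$ whose variables all lie in $J$. The corresponding problem satisfies the Weak Coupling Assumption. Let $x$ be its almost surely unique solution.

By Proposition 7, each window is $\nu$-stiff for this problem with probability at least $\theta$. The fraction of stiff windows is therefore at least $\theta/2$ with probability at least $\theta/2$. In that case there are at least $2k+1$ stiff windows, and we call $J$ *good*. Goodness depends only on the noise in $J$.

Second, suppose that $J$ is good, and that $z'$ solves a full problem $(P(p'))$ with $|p'|_\infty\le3$ and $p'=p$ on $J$. Put

$$\delta_s=|z_s'-x_s|,\qquad q_s=\delta_{s-1}\delta_s.$$

By (2), $q_s\le98m$. For $a<b$ with $a-1,b\in J$, exchange the portions of $x$ and $z'$ on $[a,b-1]$. Both resulting points are feasible. The sum of the two objectives changes only through mixed differences of $\varphi_a$ and $\varphi_b$, so it increases by at most $\varepsilon(q_a+q_b)$. Neither objective decreases. Hence every stiff window $W\subset[a,b-1]$ satisfies

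$$\sum_{s\in W}\delta_s^2\le\frac{2\varepsilon}\nu(q_a+q_b)\le\frac L2\max(q_a,q_b). \tag{16}$$

It follows that $q_s\le\frac12\max(q_a,q_b)$ for some $s$ with $s-1,s\in W$.

List $2k+1$ stiff windows in order. Apply this observation repeatedly, beginning with $a$ and $b$ inside the two outermost windows and moving inward. For the middle window, (16) gives $\sum\delta_s^2\le98mL2^{-k}$. The same bound applies to the solution $z$ of $(P(p))$. On this window, therefore,

$$\sum_s|z_s-z_s'|^2\le\vartheta:=392mL2^{-k}. \tag{17}$$

Third, place $\lceil(2/\theta)\log(4/\eta)\rceil$ disjoint intervals of this kind on each side of $t$, within distance $N$. By independence, each side contains a good interval except with probability $\eta/4$. If $t$ is within $N$ of an end of the horizon, no intervals are needed on that side.

By Proposition 7, the set $\{t\}$ is $\nu'$-stiff for the full problem, with $\nu'=\eta\sigma/(14m)$, except with probability $\eta/2$. Exchange $z$ and $z'$ between the two windows given by (17), or up to the end of the horizon where appropriate. As in (16),

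$$\tfrac{\nu'}2|z_t-z'_t|^2\le2\varepsilon\vartheta.$$

Finally, take $k=\lceil\log_2(392mL/(\nu'\delta^2))\rceil$. Then $|z_t-z_t'|\le\delta$. The intervals occupy $O(\theta^{-2}Lk\log(4/\eta))$ stages, which is at most $N$ for a suitable absolute constant $C$. ■

Theorems 3 and 6 with $t=1$, together with Theorem 8, give the following.

**Corollary 9** *Fix $\varepsilon\in(0,1/8]$ and a sufficiently small $\sigma>0$. There are $c,C>0$ such that, for all large $m$,*

$$2^{\lfloor m^{1/430}\rfloor}\le N_Q(m)\le e^{Cm}\qquad\text{and}\qquad e^{c\sqrt m}\le N(m)\le e^{Cm}.$$

*For a single branch, or for the NLP relaxation, the corresponding range is $O(\log m)$.*

The lower bounds are not caused by poor conditioning. The active constraint gradients are orthonormal, and the Hessian is as close to the identity as we wish. In both constructions the noise has a fixed positive size in every coordinate.

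Some questions remain open. We have not determined the exact power of $m$ in $\log N(m)$ or $\log N_Q(m)$, and we do not know whether a polynomial bound holds when the nominal data are the same at every stage. Also, the results concern global solutions and shadow prices. They do not rule out short horizon methods that attain a nearly optimal cost per stage.

## References

[1] Aizenman, M., Wehr, J. (1990): Rounding effects of quenched randomness on first-order phase transitions, Comm. Math. Phys. **130**, 489–528.

[2] Caffarelli, L. A., Cabré, X. (1995): Fully Nonlinear Elliptic Equations, American Mathematical Society.

[3] Carter, J. L., Wegman, M. N. (1979): Universal classes of hash functions, J. Comput. System Sci. **18**, 143–154.

[4] Derrida, B., Griffiths, R. B. (1989): Directed polymers on disordered hierarchical lattices, Europhys. Lett. **8**, 111–116.

[5] Fattahi, S., Gómez, A. (2026): Probabilistically exact convexification of mixed-integer quadratic optimization with indicators, arXiv:2611.15492.

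[6] Gamarnik, D., Goldberg, D. A., Weber, T. (2014): Correlation decay in random decision networks, Math. Oper. Res. **39**, 229–261.

[7] Hu, X., Ralph, D. (2002): A note on sensitivity of value functions of mathematical programs with complementarity constraints, Math. Program. **93**, 265–279.

[8] Imry, Y., Ma, S.-K. (1975): Random-field instability of the ordered state of continuous symmetry, Phys. Rev. Lett. **35**, 1399–1401.

[9] Iturriaga, R., Khanin, K., Zhang, K. (2017): Exponential convergence of solutions for random Hamilton–Jacobi equations, arXiv:1703.10218.

[10] Na, S., Anitescu, M. (2020): Exponential decay in the sensitivity analysis of nonlinear dynamic programming, SIAM J. Optim. **30**, 1527–1554.

[11] Rosenberg, I. G. (1975): Reduction of bivalent maximization to the quadratic case, Cahiers Centre Études Rech. Opér. **17**, 71–74.

[12] Ruelle, D. (1987): A mathematical reformulation of Derrida's REM and GREM, Comm. Math. Phys. **108**, 225–239.

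[13] Scheel, H., Scholtes, S. (2000): Mathematical programs with complementarity constraints: stationarity, optimality, and sensitivity, Math. Oper. Res. **25**, 1–22.

[14] Shin, S., Anitescu, M., Zavala, V. M. (2022): Exponential decay of sensitivity in graph-structured nonlinear programs, SIAM J. Optim. **32**, 1156–1183.

## Appendix

**Proof of Proposition 7** Condition on the noise outside $W$. Let $\mathcal B$ be the set of parameters $q$ that agree with $p$ outside $W$ and satisfy

$$q_W-\bar p_W\in[-\sigma,\sigma-7\nu]^{2m|W|}.$$

For $q\in\mathcal B$, choose a feasible minimizer $x(q)$ of

$$f(y,q)-\tfrac\nu2|y_W|^2.$$

One exists because this function is strongly convex. The argument for (2) gives $(1-\nu-2\varepsilon)|x(q)|_\infty\le3+2\varepsilon$, so all coordinates of $x(q)$ lie in $[0,7]$.

Let $S(q)$ be obtained from $q$ by adding $\nu x_W(q)$ to $q_W$. Then $S(q)$ lies in the support of the parameter distribution, and

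$$f(y,S(q))=\Big(f(y,q)-\tfrac\nu2|y_W|^2\Big)+\tfrac\nu2|y_W-x_W(q)|^2-\tfrac\nu2|x_W(q)|^2.$$

So $W$ is $\nu$-stiff at $S(q)$.

Adding the optimality inequalities for $q$ and $q'$ gives

$$(q_W-q_W')^\top\big(x_W(q)-x_W(q')\big)\ge0.$$

Hence $|S(q)-S(q')|\ge|q-q'|$, and the inverse of $S$ is a 1-Lipschitz map from $S(\mathcal B)$ onto $\mathcal B$. Such a map does not increase outer Lebesgue measure. By (2), the set of parameters in the support at which $W$ is $\nu$-stiff is closed, and it contains $S(\mathcal B)$. Its conditional probability is therefore at least

$$\frac{\operatorname{vol}(\mathcal B)}{(2\sigma)^{2m|W|}}=\Big(1-\frac{7\nu}{2\sigma}\Big)^{2m|W|}.\qquad■$$
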